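# Optimal Constants for Chains of Sobolev Discrepancies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For densities between $a$ and $b$ on a convex body, the Sobolev discrepancy satisfies $\sqrt{a/b}\,\mathcal S\le W_2\le 2\mathcal S$, while integrating $\mathcal S$ along an optimal path gives $W_2$ exactly. This note determines how far the two constants improve when $\mathcal S$ is evaluated $k$ times along the best chain of measures. We compute the best universal upper constant exactly for every $k$. The lower constant has a threshold at $k=\log_2\log(b/a)$. Below it, the factor $b/a$ improves to $(b/a)^{1/(2^k-1)}$ and no further, and only above it does the chain begin to approximate $W_2$. For large $k$ the worst relative error is of order $\log(b/a)/k$, with no regularity assumption on the densities or the transport map. For the kernelized chain with $m$ features, the smallest worst-case error over all feature maps is of order $1/k+m^{-2/d}$.

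## 1 Sobolev Discrepancy and Chains of Sobolev Discrepancies

This section recalls the comparison between the Sobolev discrepancy and $W_2$ in Mroueh's note [1], and states the problem we solve. Throughout, $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. "The cube" is $[0,1]^d$. A measure and its density share one symbol. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

**Definition 1 (Sobolev Discrepancy [1, 2]).** For a positive measure $\mu$ and a signed measure $\chi$ of zero mass on $\mathcal X$, let
$$\|\chi\|_\mu^2=\sup_{f\in C^1(\mathbb R^d)}\Big\{\int f\,d\chi-\frac14\int|\nabla f|^2d\mu\Big\}.$$
For probability measures $p,q$, set $\mathcal S(p,q)=\|p-q\|_q$.

This is the $\dot H^{-1}(q)$ norm in the unconstrained form of [1, Lemma 1]. Proposition 2 of [1], which rests on estimates of Peyre [3] and Loeper [4], says that for $a\le p,q\le b$,
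$$\frac ab\,\mathcal S^2(p,q)\le W_2^2(p,q)\le4\,\mathcal S^2(p,q).\tag{1}$$

**Remark 1.** In [1] this norm is identified with a version in which $f$ vanishes on $\partial\mathcal X$. The two differ, and the upper bound in (1) needs the one above. On $[0,1]$, take $q=1$ and $p=1+\frac12(1_{[0,\varepsilon]}-1_{[1-\varepsilon,1]})$. Then $W_2\ge\varepsilon(1-\varepsilon)/2$, whereas the version with the boundary condition is at most $\varepsilon^{3/2}$. We therefore impose no boundary condition on test functions or features.

As explained in [1], the Benamou–Brenier formula [5] recovers $W_2$ from infinitely many infinitesimal Sobolev discrepancies. Inequality (1) uses one. We study every number in between.

**Definition 2 (Chained Discrepancy and Its Best Constants).** For $k\ge1$, let
$$G_k(p,q)=\inf\Big\{\sum_{i=0}^{k-1}\mathcal S^2(q_{i+1},q_i):\ q_0=q,\ q_k=p\Big\},$$
where the $q_i$ are arbitrary probability measures on $\mathcal X$. Let $A_k(R)$ and $B_k(R)$ be the best constants such that
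$$A_k(R)\,G_k(p,q)\le W_2^2(p,q)\le B_k(R)\,G_k(p,q)$$
whenever $0<a\le p,q\le b$ and $b/a\le R$.

Thus (1) reads $A_1(R)\ge1/R$ and $B_1(R)\le4$. An exact formula would have $A_k=B_k=k$.

The closest work for $k>1$ concerns numerical schemes for dynamic optimal transport. Lavenant [6] proves convergence without a rate. Carrillo, Craig, Wang and Wei [7] and Natale and Todeschi [8] obtain first order when the whole geodesic is smooth and bounded below, which does not follow from assumptions of that kind on $p$ and $q$ [9]. Ishida and Lavenant [10] obtain order $1/2$ without regularity. These are additive errors for other schemes. We know of no earlier multiplicative comparison with sharp dependence on $k$ or $b/a$.

## 2 Dual and Primal Bounds for Chains

Write $\mathcal Jf=f+\frac14|\nabla f|^2$. A *certificate* is a sequence $g_0,\dots,g_k\in C^1(\mathbb R^d)$ with $\mathcal Jg_{i+1}\le g_i$ on $\mathcal X$.

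**Proposition 1 (Dual and Primal Bounds).**

1) **Dual bound.** For any family of certificates $(g^\alpha)$ with $\sup_\alpha g_0^\alpha$ bounded on $\mathcal X$,
$$G_k(p,q)\ge\int\sup_\alpha g_k^\alpha\,dp-\int\sup_\alpha g_0^\alpha\,dq.$$

2) **Primal bound.** If $Z\sim\mu$ and $\int f\,d\chi=\mathbb E[V\cdot\nabla f(Z)]$ for all $f$, then $\|\chi\|_\mu^2\le\mathbb E\big|\mathbb E[V|Z]\big|^2\le\mathbb E|V|^2$.

3) **Scaling, mixtures and products.** If $\mu'\ge\eta\mu$, then $\|t\chi\|^2_{\mu'}\le t^2\eta^{-1}\|\chi\|_\mu^2$. The map $\mathcal S^2$ is jointly convex. Tensoring $p$ and $q$ with the uniform measure on a cube changes neither $G_k$ nor $W_2$.

The operator $\mathcal J$ preserves paraboloids:
$$\mathcal J\big(u|\cdot-z|^2+\text{const}\big)=(u+u^2)|\cdot-z|^2+\text{const}.\tag{2}$$
The negative orbits of $u\mapsto u+u^2$ will govern the upper constant, and the positive orbits the lower one.

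## 3 Chained Sobolev Discrepancy and the Wasserstein 2 Distance

### 3.1 The Upper Constant

Define $\beta_0=2$ and $\beta_{k+1}=\beta_k^2/(\beta_k-1)$. Thus $\beta_1=4$, $\beta_2=16/3$ and $\beta_3=256/39$.

**Theorem 1 (Exact Upper Constant).** For all probability measures $p,q$ on $\mathcal X$ and all $k\ge1$,
$$W_2^2(p,q)\le\beta_k\,G_k(p,q),\qquad \beta_k=k+\log k+O(1).$$
On the cube, $B_k(R)\to\beta_k$ as $R\to\infty$, for every $k$ and $d$.

The case $k=1$ of the inequality is due to Peyre [3], and Ledoux [11] proved it with the Hopf–Lax semigroup. Our proof is a discrete-time form of that idea. The extremal measures have tails $x^{-3}$, as in Hardy's inequality.

### 3.2 The Lower Constant

**Theorem 2 (Threshold for the Lower Constant).** Let $R\ge3$ and $\ell=\lceil\log_2\log R\rceil$.

1) For every $\mathcal X$ and $k$,
$$A_k(R)\ge\tfrac14R^{-1/(2^k-1)}.$$
On the cube, $A_k(R)\le CR^{-1/(2^k-1)}$ for $k\le\ell$.

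2) For every $\mathcal X$ and $k=\ell+n$ with $n\ge1$,
$$A_k(R)\ge n-\log n-C.$$
On the cube, $A_k(R)\le n-\log n+C$ for $n\le R^{1/6}$.

No constant here depends on the dimension. The factor $a/b$ in (1) has the right order. A second step improves it to $(a/b)^{1/3}$ and a third to $(a/b)^{1/7}$.

The threshold arises because $\mathcal S$ weighs velocities by the source measure. At bounded cost, one step can raise a small density $\eta$ only to about $\sqrt\eta$, so $\ell$ steps pass before any substantial mass can move. Our chain then follows the geodesic at random times, given by the order statistics of $n$ uniform variables.

### 3.3 Many Steps at a Fixed Density Ratio

The terms $\pm\log k$ above saturate once $k$ exceeds a power of $R$.

**Theorem 3 (Sharp Relative Error).**

1) There is $C_{\mathcal X}$ such that for all $k\ge1$ and $R\ge2$,
$$k-C_{\mathcal X}\log R\le A_k(R)\le B_k(R)\le k+C_{\mathcal X}\log R.$$

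2) On the cube, if $\min(k,R)\ge C$, then $k-A_k(R)$ and $B_k(R)-k$ are both at least $c\log\min(k,R)$.

The densities in part 1 are merely measurable. The bound on $B_k$ slides paraboloids under the Kantorovich potential, as in the Alexandrov–Bakelman–Pucci method [12]. The bound on $A_k$ cuts the optimal plan into blocks in Minty's coordinates, an idea from entropic transport [13, 14]. An entropy identity then makes the excess costs of the steps telescope. Part 2 comes from the following expansion.

**Lemma 1 (First Correction).** Let $p,q$ be smooth positive densities on $[0,1]$. Let $M\ge2$ bound their $C^3$ norms and $1/p$, $1/q$. If $T$ is the increasing map pushing $q$ to $p$, then
$$\Big|G_k-\frac{W_2^2}{k}-\frac I{k^2}\Big|\le\frac{M^C}{k^3},\qquad I=\int(T(x)-x)^2\log T'(x)\,dq(x).$$

**Remark 2.** In summary, on the cube, for large $k$ and $R$ and up to factors depending on $d$,
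$$B_k(R)-k\asymp\log\min(k,R),\qquad k-A_k(R)\asymp\min(k,\ell)+\log\min(k,R).$$
If $k=\lceil t\ell\rceil$ and $R\to\infty$, the distortion $B_k/A_k$ tends to infinity for $0<t\le1$ and to $t/(t-1)$ for $t>1$. We do not determine the bounded terms in Theorem 2, nor whether $C_{\mathcal X}$ can be made absolute.

## 4 Kernelized Chains

We now restrict the witness functions, as in [1], to the span $\mathcal H$ of a $C^1$ feature map $\Phi:\mathbb R^d\to\mathbb R^m$. For $\lambda\ge0$, the regularized kernel Sobolev discrepancy is
$$\mathcal S^2_{\mathcal H,\lambda}(p,q)=\sup_{f\in\mathcal H}\Big\{\int f\,d(p-q)-\frac14\int|\nabla f|^2dq-\frac\lambda4\|f\|_{\mathcal H}^2\Big\}.$$
Let $G_k^{\Phi,\lambda}$ be given by Definition 2 with $\mathcal S_{\mathcal H,\lambda}$ in place of $\mathcal S$. In [1] the kernel discrepancy is compared with $W_2$ from one side only. Chains give a two-sided approximation, and we can say how accurate it can be.

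**Theorem 4 (Optimal Numbers of Steps and Features).** On the cube, fix $0<a<1<b$. For all $m\ge1$ and $k\ge k_0$,
$$\inf_{\Phi,\lambda}\ \sup_{a\le p,q\le b}\big|k\,G_k^{\Phi,\lambda}(p,q)-W_2^2(p,q)\big|\asymp\frac1k+m^{-2/d}.$$
Here $k_0$ and the implied constants depend only on $a,b,d$. Cosine features with $\lambda=0$ attain this order.

## A Proofs: Dual and Primal Bounds

Write $W=W_2(p,q)$, and let $\pi$ be an optimal coupling of $x\sim q$ and $y\sim p$. We use two standard facts.

*Kantorovich duality* [15]. There are Lipschitz functions $\varphi,\psi$ on $\mathcal X$ with
$$\psi(y)=\min_x\{\varphi(x)+|x-y|^2\},\quad \varphi(x)=\max_y\{\psi(y)-|x-y|^2\},\quad W^2=\int\psi\,dp-\int\varphi\,dq.$$
The plan $\pi$ is carried by the compact set $\Gamma=\{(x,y):\psi(y)-\varphi(x)=|x-y|^2\}$. This set is monotone: $(x-x')\cdot(y-y')\ge0$ for any two of its points.

*McCann's bound* [16]. If $p,q\le b$, then under $\pi$ the point $(1-t)x+ty$ has density at most $b$, for every $t\in[0,1]$.

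**Proof of Proposition 1.** 1) By definition, $\mathcal S^2(q_{i+1},q_i)\ge\int f\,dq_{i+1}-\int\mathcal Jf\,dq_i$. Given $N$ certificates, put $g_i=\varepsilon\log\sum_\alpha e^{g_i^\alpha/\varepsilon}$. With the probability weights $\omega_\alpha=e^{(g^\alpha_{i+1}-g_{i+1})/\varepsilon}$,
$$g_{i+1}\le\sum_\alpha\omega_\alpha g_{i+1}^\alpha+\varepsilon\log N,\qquad \nabla g_{i+1}=\sum_\alpha\omega_\alpha\nabla g_{i+1}^\alpha.$$
Jensen's inequality gives $\mathcal Jg_{i+1}\le g_i+\varepsilon\log N$. Take $f=g_{i+1}$, sum over $i$, and let $\varepsilon\to0$. This proves the claim for finite families. A supremum of continuous functions on $\mathcal X$ equals the supremum of a countable subfamily, so monotone convergence gives the general case.

2) With $Y=\mathbb E[V|Z]$, use $Y\cdot\nabla f-\frac14|\nabla f|^2\le|Y|^2$.

3) The first claim follows by rescaling $f$. The second holds because $\mathcal S^2$ is a supremum of linear functionals. For the third, neither projecting a chain nor tensoring it with the uniform measure increases its cost; for tensoring, average $f$ over the new variables. The same holds for couplings. ∎

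By part 3, it suffices to construct the examples for Theorems 1–3 on $[0,1]$.

## B Proofs: The Upper Constant

**Proof of Theorem 1.** Put $u_j=1/\beta_j$, so that $u_0=\frac12$ and $u_{j+1}=u_j-u_j^2$.

**Step 1: the inequality.** For $z\in\mathcal X$, let $g_i^z(x)=u_k\psi(z)-u_{k-i}|x-z|^2$. These are certificates by (2). They satisfy $\sup_zg_k^z\ge u_k\psi$ and $\sup_zg_0^z=u_k\varphi$. Hence $G_k\ge u_kW^2$.

The recursion reads $\beta_{j+1}=\beta_j+1+1/(\beta_j-1)$. It gives $j+2\le\beta_j\le j+2+\sum_{i\le j}1/i$. Substituting these bounds back gives $\beta_k=k+\log k+O(1)$.

**Step 2: sharpness.** Let $p=\delta_0$ and $q\propto(x+\varepsilon)^{-3}$ on $[0,1]$. We have $\int f\,d(q-p)=\int f'(x)\,q([x,1])\,dx$ and $q([x,1])\le\frac12(x+\varepsilon)q(x)$. Therefore, as $\varepsilon\to0$,
$$\|p-q\|_q^2\le\frac14\int(x+\varepsilon)^2dq=\frac{1+o(1)}4\int x^2dq=\frac{1+o(1)}4W^2,$$
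since both integrals are $\log(1/\varepsilon)+O(1)$ before normalization.

Take $q_i=m_iq+(1-m_i)p$, where $m_0=1$ and $m_{i+1}=(1-2u_{k-1-i})m_i$. Then $m_k=0$, and
$$\frac{(m_i-m_{i+1})^2}{4m_i}=m_iu_{k-1-i}^2=m_iu_{k-i}-m_{i+1}u_{k-1-i}.$$
Since $q_i\ge m_iq$, Proposition 1(3) and telescoping give $G_k\le(1+o(1))u_kW^2$.

Finally, the Neumann heat semigroup on $[0,1]$ satisfies $|(P_sf)'|^2\le P_s|f'|^2$. Hence $G_k(P_sp,P_sq)\le G_k(p,q)$. The densities $P_sp$ and $P_sq$ are bounded above and below, and $W_2(P_sp,P_sq)\to W$ as $s\to0$. As $B_k(R)$ is nondecreasing in $R$, it tends to $\beta_k$. ∎

## C Proofs: The Lower Constant

Let $U_1<\dots<U_n$ be the order statistics of $n$ independent uniform variables on $[0,1]$. Set $U_0=0$ and $U_{n+1}=1$.

**Lemma 2 (Chains from Random Paths).** Let $\gamma:[0,1]\to\mathcal X$ be a random Lipschitz path, independent of the $U_i$, with $\gamma(0)\sim q$ and $\gamma(1)\sim p$. Suppose that for almost every $t$, the law of $\gamma(t)$ is at most $Mq$ and $\mathbb E|\gamma'(t)|^2\le K$. Let $\mu_i$ be the law of $\gamma(U_i)$. Then:

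1) $\displaystyle\int f\,d(\mu_{i+1}-\mu_i)=\mathbb E\Big[\frac{U_i}i\,\gamma'(U_i)\cdot\nabla f(\gamma(U_i))\Big]$ for $1\le i\le n$.

2) $G_L(\mu_1,q)\le4M^{1/(2^L-1)}K/n^2$ for every $L\ge1$.

3) $G_L(p,q)\le4M^{1/(2^L-1)}K$ for every $L\ge1$.

**Proof.** 1) Let $P_i(t)=\mathbb P(U_i\le t<U_{i+1})=\binom nit^i(1-t)^{n-i}$. For $0\le i\le n$,
$$\int f\,d(\mu_{i+1}-\mu_i)=\int_0^1P_i(t)\,\mathbb E[\gamma'(t)\cdot\nabla f(\gamma(t))]\,dt.\tag{3}$$
For $i\ge1$ the density of $U_i$ is $\kappa_i(t)=iP_i(t)/t$, which gives the claim.

2) By (3) with $i=0$ and the primal bound, $\|\mu_1-q\|_{\mu_1}^2\le K\int P_0^2/\kappa_1\le K/n^2$. Put
$$\theta=M^{-1/(2^L-1)},\qquad \eta_{L-i}=2^{-i}\theta^{2^i-1}\quad(0\le i\le L).$$
Take $q_0=q$ and $q_j=(1-\eta_j)q+\eta_j\mu_1$ for $1\le j\le L$, so that $q_L=\mu_1$. We have $q_j\ge\eta_j\mu_1$ for all $j$; for $j=0$ this holds because $\eta_0\le1/M$. Each $q_{j+1}-q_j$ is $\mu_1-q$ times a number in $[0,\eta_{j+1}]$. The cost is therefore at most
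$$\frac K{n^2}\sum_{j<L}\frac{\eta_{j+1}^2}{\eta_j}=\frac K{n^2}\sum_{i<L}\frac{2^{1-i}}\theta\le\frac{4K}{\theta n^2}.$$

3) Use the same chain with $n=1$, so that $\kappa_1=1$, and replace $q_L$ by $p$. The difference $p-q_{L-1}$ has the form (3), with $P_i$ replaced by a function with values in $[0,1]$. Thus $\|p-q_{L-1}\|^2_{\mu_1}\le K=\eta_L^2K$, and the same sum bounds the cost. ∎

**Proof of Theorem 2.**

**Step 1: lower bounds on $A_k$.** Apply Lemma 2 to $\gamma(t)=(1-t)x+ty$ with $(x,y)\sim\pi$. Here $K=W^2$, and McCann's bound allows $M=R$. Lemma 2(3) gives the first bound.

Since $\mathbb EU_i^2=\frac{i(i+1)}{(n+1)(n+2)}$, Lemma 2(1) gives $\mathcal S^2(\mu_{i+1},\mu_i)\le(1+1/i)W^2/n^2$. Also $R^{1/(2^\ell-1)}\le e^2$. Go from $q$ to $\mu_1$ in $\ell$ steps by Lemma 2(2), and then through $\mu_2,\dots,\mu_{n+1}=p$. This yields
$$G_{\ell+n}\le\frac{n+\log n+C}{n^2}\,W^2.$$
The second bound follows from $n^2/(n+h)\ge n-h$.

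For the upper bounds we may assume that $R$ is large. Otherwise $k$ is bounded in the stated ranges, and $A_k\le\beta_k$ suffices.

**Step 2: the example for $k\le\ell$.** Put $a=4/R$, and let
$$q=a+4(1-a)1_{[0,1/4]},\qquad p=a+4(1-a)1_{[3/4,1]}.$$
Let $x_j=\frac14+2^{-j-1}$. Choose nondecreasing $C^1$ functions $\chi_j$ that equal $0$ left of $x_{j+1}$ and $1$ right of $x_j$, with $\chi_j'\le2^{j+3}$. For $\theta>0$, set $h_j=4^{-j-2}\sinh^2(2^j\theta)$.

The duplication formula gives $h_{j+1}=h_j+4^{j+2}h_j^2$. Hence $\mathcal J(h_j\chi_j)\le h_{j+1}\chi_{j+1}$, and $g_i=h_{k-i}\chi_{k-i}$ is a certificate. Since $\sinh(N\theta)\le Ne^{(N-1)\theta}\sinh\theta$ for integers $N\ge1$,
$$G_k\ge(1-a)h_0-ah_k\ge h_0\big(1-a-ae^{2(2^k-1)\theta}\big).$$
Choose $e^{2(2^k-1)\theta}=R/8$. Then $G_k\ge\frac1{64}\sinh^2\theta$. Since $2^k\le2\log R$, we have $\theta\ge\frac18$. Thus $G_k\ge ce^{2\theta}\ge c'R^{1/(2^k-1)}$, while $W\le1$.

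**Step 3: the example for $k=\ell+n$.** Put $\varepsilon=R^{-1/3}$, and let
$$q=\varepsilon^2+\frac{1-\varepsilon^2}\varepsilon1_{[0,\varepsilon]},\qquad p(x)=q(1-x).$$
Both lie between $\varepsilon^2$ and $1/\varepsilon$. Moreover $\int x^2dq\le\varepsilon^2$ and $\int x^2dp\ge1-3\varepsilon$.

Define $u_i>0$ by $u_0=1/\varepsilon$ and $u_i=u_{i+1}+u_{i+1}^2$. The certificate $g_i=u_ix^2$ gives
$$G_k\ge(1-3\varepsilon)u_k-\varepsilon.$$
From $1+u_i\le(1+u_{i+1})^2$ we get $1+u_\ell\ge\varepsilon^{-2^{-\ell}}\ge e^{1/6}$. So $s_i=1/u_i$ satisfies $s_\ell\le6$ and
$$s_{i+1}=s_i+1-\frac1{1+s_{i+1}}.$$
This gives first $s_{\ell+j}\le6+j$, and then
$$s_k\le s:=6+n-\sum_{j=1}^n\frac1{7+j}\le n-\log n+C.$$
Hence $G_k\ge1/s-4\varepsilon$. Since $n\le R^{1/6}$ and $R$ is large, $\varepsilon s^2\le49$ and $\varepsilon s\le\frac18$. Therefore $W^2/G_k\le s+8\varepsilon s^2\le n-\log n+C$. ∎

## D Proofs: Fixed Density Ratio

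Until the end of the proof of Theorem 3(1), constants may depend on $\mathcal X$. Define
$$\delta(y)=\min_{x:\,(x,y)\in\Gamma}|x-y|\quad(y\in\mathcal X),\qquad w(y)=\max_{(x',y')\in\Gamma}\big(|x'-y'|-|y-y'|\big)_+\quad(y\in\mathbb R^d).$$
Then $\int\delta^2dp\le W^2$. The function $w$ is 1-Lipschitz, and $w(y)\ge|x-y|$ on $\Gamma$. The next lemma uses the monotonicity argument behind the $L^\infty$ estimate of [17].

**Lemma 3.** If $p\ge a$, then $\int_{\mathbb R^d}w^2\le CW^2/a$.

**Proof.** Let $(x',y')\in\Gamma$ have length $r=|x'-y'|>0$ and midpoint $z$. For $(x,y)\in\Gamma$, monotonicity gives
$$(x-y)\cdot(y-y')\ge(x'-y)\cdot(y-y')=r^2/4-|y-z|^2.$$
Since $|y-y'|\le r/2+|y-z|$, it follows that $\delta\ge r/4$ on $\mathcal X\cap B(z,r/4)$. By convexity this set has volume at least $cr^d$.

If $w(y)>0$ is attained at $(x',y')$, then $w(y)\le r$ and $B(z,r/4)\subset B(y,2r)$. So $w$ is at most $C$ times the Hardy–Littlewood maximal function of $\delta1_{\mathcal X}$. The $L^2$ maximal inequality concludes the proof. ∎

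**Proof of Theorem 3(1), bound on $B_k$.** By Theorem 1, we may assume that $k\ge R^3$ and that $k$ is large.

**Step 1: contact sets.** Let $0<\theta\le\frac14$. For $z\in\mathcal X$, let
$$\psi_\theta(z)=\min_{x\in\mathcal X}\{\varphi(x)+(1-\theta)|x-z|^2\}.$$
For each minimizer $x$, put $y=(1-\theta)z+\theta x$. Let $E_\theta\subset\mathcal X$ be the compact set of all such $y$.

The difference $|x'-y|^2-(1-\theta)|x'-z|^2-\theta|x'-x|^2$ does not depend on $x'$. Hence
$$\varphi(x')+|x'-y|^2\ge\varphi(x)+|x-y|^2+\theta|x'-x|^2\qquad(x'\in\mathcal X).\tag{4}$$
In particular $(x,y)\in\Gamma$ and $|x-y|=\delta(y)$.

Adding (4) for two triples $(x,y,z)$ gives $\Delta x\cdot\Delta y\ge\theta|\Delta x|^2$ for their differences. Therefore
$$(1-\theta)|\Delta z|=|\Delta y-\theta\Delta x|\le|\Delta y|.$$
So $y\mapsto z$ is a $(1-\theta)^{-1}$-Lipschitz map from $E_\theta$ onto $\mathcal X$. Also $|y-z|=\frac\theta{1-\theta}\delta(y)$, so $w(z)\le w(y)/(1-\theta)$. The area formula gives $\int_{\mathcal X}w^2\le(1-\theta)^{-d-2}\int_{E_\theta}w^2$. With Lemma 3 and $p\le b$, we obtain
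$$\int_{\mathcal X\setminus E_\theta}w^2\,dp\le C\theta RW^2.\tag{5}$$

**Step 2: certificates.** Suppose also that $\theta\ge\frac14k^{-2/3}$. Put $\sigma=k\theta/(1-\theta)$ and $h=\log(1/\theta)+3$. For large $k$ we have $h+1\le\sigma/2$. Define
$$s_k=\sigma-h,\qquad s_i=s_{i+1}+1+\frac1{s_{i+1}-1}.$$
Then $s_{k-j}\ge s_k+j$ and $s_k-1\ge k\theta/2$. Hence
$$s_0\le s_k+k+1+\log(1+2/\theta)\le\sigma+k=\frac k{1-\theta}.$$
By (2), $g_i=\psi_\theta(z)/k-|\cdot-z|^2/s_i$ is a certificate, and it satisfies $g_0\le\varphi/k$.

Let $\Psi$ be the supremum of $g_k$ over all these $z$ and $\theta$, and let $\Lambda=k\psi-k^2\Psi$. The dual bound gives
$$G_k\ge\frac{W^2}k-\frac1{k^2}\int\Lambda\,dp.\tag{6}$$

If $y\in E_\theta$, use its associated $z$. Then $\psi_\theta(z)=\psi(y)+\sigma\delta(y)^2/k$ and $|y-z|=\sigma\delta(y)/k$. Since $1/s_k\le1/\sigma+2h/\sigma^2$, we get
$$\Lambda(y)\le2\big(\log(1/\theta)+3\big)\,\delta(y)^2\qquad(y\in E_\theta).\tag{7}$$

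For arbitrary $y$, use $z=y$, with minimizer $x$. Then $\psi_\theta(y)\ge\psi(y)-\theta|x-y|^2$. The pair $(x,(1-\theta)y+\theta x)$ lies in $\Gamma$, so $w(y)\ge(1-2\theta)|x-y|$. Thus
$$\Lambda(y)\le4k\theta\,w(y)^2\qquad(y\in\mathcal X).\tag{8}$$

**Step 3: summation.** Let $\theta_j=2^{-j}/(4R)$ for $0\le j\le J$, where $J$ is the last index with $\theta_J\ge\frac14k^{-2/3}$. At each $y$, apply (7) with the first $j$ for which $y\in E_{\theta_j}$. If there is none, apply (8) with $\theta_J$. By (5) and $\delta\le w$,
$$\int\Lambda\,dp\le CW^2\Big(\log R+\sum_{j\ge1}2^{-j}(j+\log R)+k\theta_J^2R\Big)\le CW^2\log R,$$
because $k\theta_J^2R\le k^{-1/3}R\le1$. Now (6) gives $W^2/G_k\le k+C\log R$. ∎

**Proof of Theorem 3(1), bound on $A_k$.** Let $n$ be larger than a constant depending on $d$. We apply Lemma 2 to a modified geodesic.

**Step 1: blocks.** Write $v=y-x$. Pairs with $v=0$ stay at rest and cost nothing. For each $r\in2^{\mathbb Z}$, put $\varepsilon=r/\sqrt n$ and fix a grid of cubes of diameter $\varepsilon/2$. Partition the pairs of $\Gamma$ with $r<|v|\le2r$ according to the cube that contains their midpoint. Call the parts of positive $\pi$-measure *blocks*. A block $Q$ has parameters $r_Q,\varepsilon_Q$ and mass $m_Q$.

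By monotonicity, $|\Delta x|^2+|\Delta y|^2\le\varepsilon_Q^2$ within a block. On the cube of $Q$ we have $w\ge r_Q/4$, and the cubes for a given $r$ are disjoint. By Lemma 3,
$$\sum_Qm_Qr_Q^2\le W^2,\qquad \sum_Qr_Q^2\varepsilon_Q^d\le C\sum_rr^2\,|\{w\ge r/4\}|\le\frac{CW^2}a.\tag{9}$$

Let $\bar y$ and $\bar v$ be the means of $y$ and $v$ in the block. With $s(t)=(4t-3)_+$, define
$$\gamma(t)=(1-t)x+(t-s(t))\bar y+s(t)y.$$
This path stays in $\mathcal X$ and joins $x$ to $y$. Until time $3/4$ it moves each block by a homothety. Moreover,
$$\mathbb E[\gamma'(t)\mid Q]=\bar v,\qquad|\gamma'(t)-\bar v|\le5\varepsilon_Q,\qquad|\gamma'(t)|\le4|v|.\tag{10}$$

**Step 2: the law of $\gamma(t)$ has density at most $Cb$.** Fix $0<t<1$. Since $1-t+s(t)\ge\frac14$, McCann's bound shows that each block contributes a density at most $4^db$. The resting pairs contribute at most $b$.

Suppose that pairs from two blocks, with $r\ge r'$, give the same point $\gamma(t)$. Let $\varepsilon=r/\sqrt n$. Then
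$$|(1-t)\Delta x+t\Delta y|\le2(t-s(t))\varepsilon\le6\min(t,1-t)\,\varepsilon.$$
By monotonicity, the left side is at least $\max\{(1-t)|\Delta x|,t|\Delta y|\}$. Hence $|\Delta x|,|\Delta y|\le6\varepsilon$. For large $n$ this forces $r'\ge r/2$, and the two cubes are within $6\varepsilon$ of each other. So at most $C$ blocks contribute at any point.

**Step 3: the cost within a block.** Condition on $Q$, and write $r,\varepsilon,m$ for its parameters. Let $Z_i=\gamma(U_i)$, with conditional law $\mu_i^Q$. Let $\xi_i=(n+1)U_i/i$, which has mean $1$ and variance at most $1/i$.

The vector $\xi_i\gamma'(U_i)=\xi_i\bar v+\xi_i(\gamma'(U_i)-\bar v)$ has mean $\bar v$. Lemma 2(1), the primal bound and (10) therefore give
$$(n+1)^2\mathcal S^2(\mu_{i+1}^Q,\mu_i^Q)\le|\bar v|^2+8r^2\operatorname{Var}\mathbb E[\xi_i|Z_i]+C\varepsilon^2.\tag{11}$$
We claim that
$$\sum_{i=1}^n\operatorname{Var}\mathbb E[\xi_i|Z_i]\le C+C\log^+\frac{b\varepsilon^d}m.\tag{12}$$

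Put $n_*=\lfloor n/2\rfloor$. The terms with $i\ge n_*$ sum to at most $C$. For the others, move the origin to $\bar y$ and let $\tilde Z_i=(1-U_i)x$. By Hoeffding's inequality, $\mathbb P(Z_i\ne\tilde Z_i)\le\mathbb P(U_i>3/4)\le e^{-n/8}$. For any random variable $Z$,
$$\operatorname{Var}\mathbb E[\xi_i|Z]=\sup_{|f|\le n+1}\mathbb E\big[2(\xi_i-1)f(Z)-f(Z)^2\big].$$
Hence replacing $Z_i$ by $\tilde Z_i$ changes the sum by at most $Cn^3e^{-n/8}$.

**Step 4: an entropy identity.** For $0\le i\le n_*$, let $f_i$ be the density of $\tilde Z_i$. It has bounded support, and $f_i\le(b/m)\,\mathbb E(1-U_i)^{-d}<\infty$.

Fix $i<n_*$ and put $N=n-i$. The ratio $(1-U_{i+1})/(1-U_i)$ is independent of $\tilde Z_i$ and has density $Nt^{N-1}$ on $[0,1]$. In polar coordinates,
$$f_{i+1}(\rho\omega)=N\rho^{N-d}\int_\rho^\infty t^{d-N-1}f_i(t\omega)\,dt,$$
and hence
$$f_i=\Big(1-\frac dN\Big)f_{i+1}-\frac\rho N\,\partial_\rho f_{i+1}.$$
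Multiply by $\log(f_{i+1}+\eta)$ and integrate by parts along rays. With $F_\eta(u)=\int_0^u\log(t+\eta)\,dt$, this gives
$$\int f_i\log(f_{i+1}+\eta)=\Big(1-\frac dN\Big)\int f_{i+1}\log(f_{i+1}+\eta)+\frac dN\int F_\eta(f_{i+1}).$$
Let $\eta\downarrow0$, using monotone convergence on the left and dominated convergence on the right. We obtain
$$D_i:=\int f_i\log\frac{f_i}{f_{i+1}}=\int f_i\log f_i-\int f_{i+1}\log f_{i+1}+\frac dN.$$

We have $f_0\le b/m$. The total variance of $\tilde Z_{n_*}$ is at most $C(\varepsilon^2+r^2/n)\le C\varepsilon^2$. Gaussians maximize entropy at given variance, so $-\int f_{n_*}\log f_{n_*}\le d\log\varepsilon+C$. The nonnegative numbers $D_i$ therefore satisfy
$$\sum_{i<n_*}D_i\le\log\frac{b\varepsilon^d}m+C.\tag{13}$$

**Step 5: proof of (12).** For $1\le i<n_*$, let $\zeta_i=(\kappa_{i+1}/\kappa_i)(U_i)$. A direct computation gives
$$\zeta_i-1=\frac{nU_i-i}{i(1-U_i)},\qquad \xi_i-1=\Big(1-\frac in\Big)(\zeta_i-1)+\Big(\frac in-U_i\Big)(\zeta_i-1)+\frac{U_i}i.$$
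The Beta law of $U_i$ satisfies $\mathbb E(nU_i-i)^8\le Ci^4$ and $\mathbb E(1-U_i)^{-8}\le C$. Hence $\mathbb E(\zeta_i-1)^4\le C/i^2$, and the last two terms in $\xi_i-1$ have $L^2$ norm at most $C/n$.

Let $\varrho=\mathbb E[\zeta_i|\tilde Z_i]=(f_{i+1}/f_i)(\tilde Z_i)$. Then $\mathbb E\varrho=1$ and $D_i=\mathbb E[\varrho-1-\log\varrho]$. For $t>0$,
$$(t-1)^2\le18(t-1-\log t)+(t-1)^4,$$
as one sees by treating $t\le3$ and $t>3$ separately. With Jensen's inequality, this gives
$$\operatorname{Var}\mathbb E[\xi_i|\tilde Z_i]\le2\operatorname{Var}\varrho+\frac C{n^2}\le36D_i+\frac C{i^2}.$$
Summing and using (13) proves (12).

**Step 6: conclusion.** Sum (11) over $i$, and average over blocks by the convexity of $\mathcal S^2$. Use (9), (12), $n\varepsilon^2=r^2$ and $\log^+t\le\log R+t/R$. This gives
$$\sum_{i=1}^n\mathcal S^2(\mu_{i+1},\mu_i)\le\frac{W^2}n+\frac C{n^2}\Big(W^2\log R+\frac bR\sum_Qr_Q^2\varepsilon_Q^d\Big)\le\frac{n+C\log R}{n^2}\,W^2.$$
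By Step 2 and (10), Lemma 2 applies with $M=CR$ and $K=16W^2$. So $L=\lceil\log_2\log M\rceil$ steps join $q$ to $\mu_1$ at cost at most $CW^2/n^2$. Taking $n=k-L$ gives
$$W^2/G_k\ge n-C\log R\ge k-C'\log R.$$
If $k-L$ is not large, then $k\le C\log R$ and there is nothing to prove. ∎

**Proof of Lemma 1.** The maps $T_t=(1-t)\,\mathrm{id}+tT$ are diffeomorphisms of $[0,1]$. Define $\rho$ and $v$ by $\rho(t,T_tx)=q(x)/T_t'(x)$ and $v(t,T_tx)=Tx-x$. Then $v$ vanishes at $0$ and $1$, $\int\rho v^2dx=W^2$ for each $t$, and
$$\partial_t\rho=-\partial_x(\rho v),\qquad\partial_tv=-v\,\partial_xv,\qquad\partial_t(\rho v)=-\partial_x(\rho v^2).$$
Since $(\partial_xv)(t,T_tx)=\partial_t\log T_t'(x)$, we have $I=\iint\rho v^2\partial_xv\,dx\,dt$.

Put $\tau=1/k$. Since $T'=q/p(T)$ and $T_t'\ge M^{-2}$, the chain rule bounds every implied constant below by $M^C$.

For the upper bound, take $q_i=\rho(i\tau,\cdot)$. Then $q_{i+1}-q_i=-\partial_xF_i$, where
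$$F_i=\int_{i\tau}^{(i+1)\tau}\rho v\,dt=\Big[\tau\rho v-\frac{\tau^2}2\partial_x(\rho v^2)\Big]_{t=i\tau}+O(\tau^3).$$
After an integration by parts, $G_k\le\sum_i\int F_i^2/q_i=\tau W^2+\tau^2I+O(\tau^3)$.

For the lower bound, let $\phi$ satisfy $\partial_x\phi=2v$ and $\partial_t\phi=-v^2$. Let $\chi(t,T_tx)=(Tx-x)^2\log T_t'(x)$, so that
$$\partial_t\chi+v\,\partial_x\chi=v^2\partial_xv=\tfrac12\partial_t^2\phi.$$
For $g=\tau\phi+\tau^2\chi$, Taylor's formula gives
$$\mathcal Jg(t)-g(t-\tau)=\tau^2(\partial_t\phi+v^2)+\tau^3\big(\partial_t\chi+v\,\partial_x\chi-\tfrac12\partial_t^2\phi\big)+O(\tau^4)=O(\tau^4).$$
Thus $g_i=g(i\tau)-iM^C\tau^4$ is a certificate. Its value is $\tau W^2+\tau^2I-M^C\tau^3$. ∎

**Proof of Theorem 3(2).** For $\alpha\ge2$, take
$$T(x)=\frac{\alpha x}{1+(\alpha-1)x},\qquad q=T',\qquad p=1.\tag{14}$$
These densities lie in $[1/\alpha,\alpha]$. We have $W^2\ge c$, and we may take $M=\alpha^C$. Since $T'\ge\alpha(1-T)^2$,
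$$I\ge W^2\log\alpha+2\int_0^1\log(1-y)\,dy=W^2\log\alpha-2.$$
Let $\alpha=\min(k,R)^{c}$ with $c$ small. Lemma 1 gives $W^2/G_k=k-I/W^2+O(1)\le k-\log\alpha+C$. Exchanging $p$ and $q$ changes the sign of $I$, and gives a pair with $W^2/G_k\ge k+\log\alpha-C$. ∎

## E Proofs: Kernelized Chains

**Proof of Theorem 4.** Constants may depend on $a,b,d$. For every $\Phi$ and $\lambda$ we have $G_k^{\Phi,\lambda}\le G_k$.

**Step 1: the term $1/k$ is necessary.** For the family (14), $I$ is a real-analytic function of $\alpha>0$ that is not identically zero. So $I\ne0$ for some $\alpha$ close enough to $1$ that $a\le p,q\le b$. Exchanging $p$ and $q$ if needed, we may assume $I<0$. Lemma 1 then gives $W^2-kG_k^{\Phi,\lambda}\ge c/k$ for large $k$.

**Step 2: the term $m^{-2/d}$ is necessary.** Split the cube into $N^d$ equal subcubes, with $N=\lceil(2m)^{1/d}\rceil$. Let $h_j$ equal $1$ and $-1$ on the two halves of the $j$th subcube, and $0$ elsewhere. Take a vertex $\theta$ of the polytope
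$$\Big\{\theta\in[-1,1]^{N^d}:\ \sum_j\theta_j\int\Phi h_j=0\Big\}.$$
At least $N^d-m\ge N^d/2$ of its coordinates are $\pm1$.

Put $q=1$ and $p=1+\min(1-a,b-1)\sum_j\theta_jh_j$. These have the same feature means, so $G_k^{\Phi,\lambda}(p,q)=0$. Multiplying $\sum_j\theta_jh_j$ by the distance to the boundaries of the half-cubes gives a 1-Lipschitz function. Testing $p-q$ against it gives $W_2\ge W_1\ge c/N$.

**Step 3: the upper bound.** Let $N=\lfloor m^{1/d}\rfloor$, and use the features $\prod_l\cos(\pi j_lx_l)$ with $0\le j_l<N$. Take a Jackson kernel: an even, nonnegative trigonometric polynomial of period $2$ and degree less than $N$, with mass $1$ and second moment $O(N^{-2})$ on $[-1,1]$. Let $\mathsf K$ convolve the even periodic extension of a function with this kernel in each variable.

The operator $\mathsf K$ is a symmetric Markov operator on the cube with range in $\mathcal H$. It satisfies $|\nabla\mathsf Kf|^2\le\mathsf K|\nabla f|^2$. Hence $\mathcal S_{\mathcal H,0}(\nu,\mu)\ge\mathcal S(\mathsf K\nu,\mathsf K\mu)$ for all $\nu,\mu$, and
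$$G_k(\mathsf Kp,\mathsf Kq)\le G_k^{\Phi,0}(p,q)\le G_k(p,q).$$
Since $a\le\mathsf Kp,\mathsf Kq\le b$, Theorem 3 gives, for large $k$,
$$W_2^2(\mathsf Kp,\mathsf Kq)-\frac Ck\le kG_k^{\Phi,0}(p,q)\le W^2+\frac Ck.$$

The potentials $\psi$ and $-\varphi$ are Lipschitz and semiconcave, with constants depending only on $d$. Along each coordinate line, the derivatives of their even periodic extensions therefore have total variation at most $C$ per period. Convolving one variable at a time gives $\|\mathsf K\psi-\psi\|_{L^1}+\|\mathsf K\varphi-\varphi\|_{L^1}\le CN^{-2}$. By Kantorovich duality and $p,q\le b$,
$$W_2^2(\mathsf Kp,\mathsf Kq)\ge\int\mathsf K\psi\,dp-\int\mathsf K\varphi\,dq\ge W^2-CN^{-2}.\qquad∎$$
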